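# The exact redundancy of hop-by-hop reasoning without layer looping

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model that does not reuse its layers passes each of its weights only once. To follow a chain of $q$ memorized facts hop by hop, known constructions therefore keep $q$ copies of the knowledge graph, and two-hop reasoning is commonly thought to require learning every fact twice. *How many copies does hop-by-hop reasoning actually need?* We determine the number, including the leading constant, for matching graphs with many entities and relations. With enough depth, $1,2,3,4,5,6,\dots$ hops cost

$$1,\quad \tfrac54,\quad 2,\quad \tfrac94,\quad 3,\quad \tfrac{13}4,\quad\dots$$

copies. For two hops and $L$ layers that store facts, the optimum is exactly $1+1/(4\cos^2\frac{\pi}{L+1})$. The quarters come from storing linear combinations of facts. If facts are stored verbatim, the optimum tends to $(q+1)/2$, and we find it at every depth. The upper bounds are realized by causal transformers of polylogarithmic dimension that answer every query. The lower bounds hold for every model that answers each hop from its own window of layers, however its weights encode the graph.

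## 1. Introduction

Language models answer many questions by chaining facts held in their weights. To name the spouse of a song's performer, a model can look up the performer and then look up that person's spouse. The second lookup must come later in the network than the first. Any fact may be needed in either role, so there is no single right place to put it.

Eyuboglu et al. (2024) formalize this difficulty as *knowledge graph learning*. They show that a looped model answers $q$-hop queries from one copy of the graph, while their construction without looping keeps $q$ copies. They prove that order $q$ copies are needed within a restricted class of models. For $q=2$, Johnston et al. (2025) argue that a transformer should have to store each fact twice, and measure capacities consistent with this. When capacity is measured in bits per parameter (Allen-Zhu & Li, 2024), the constant in front of $q$ is the quantity of interest. *Is one copy per hop the true price of not looping?*

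We show that it is not, even for models that look up one hop at a time. Two devices lower the price.

1. *Staggering* resolves different entities at different depths. A fact leading from an early entity to a late one can then serve two consecutive hops from one location.
2. *Coding* stores combinations of facts, such as the XOR of two answers. One hop decodes a combination using the layers before it, and the next hop decodes it using the layers after it.

Together these devices are optimal. Our results are as follows.

- We define *stepwise models*, which answer each hop from a window of layers but may encode the graph arbitrarily.
- We find their optimal redundancy for every $q$ in the limit of large depth, and for $q=2$ at every depth.
- We find the optimal redundancy of verbatim storage for every $q$ and every depth.

Appendix A discusses earlier work and the ideas we borrow.

## 2. Preliminaries

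**Architecture.** We use the standard architecture of Eyuboglu et al. (2024), with a causal mask. A layer applies softmax attention with a fixed positional bias, followed by the gated MLP

$$x\mapsto\big(\mathrm{ReLU}(xW^{\rm in}+b^1)\odot(xW^{\rm gate}+b^2)\big)W^{\rm out}.$$

Both have residual connections, and no weights are shared between layers. Tokens are embedded by fixed binary codes. A *storage layer* is a layer whose weights depend on the graph.

**Graphs and queries.** A *matching graph* $\mathcal G$ consists of $R$ permutations $\pi_1,\dots,\pi_R$ of $E$ entities. It has $T=ER$ triples $(u,r,\pi_r(u))$. We call $u$ the *head*, $\pi_r(u)$ the *tail*, and $(u,r)$ the *slot* of the triple. A query $Q=(e_0,r_1,\dots,r_q)$ determines entities $e_j=\pi_{r_j}(e_{j-1})$ and triples $f_j=(e_{j-1},r_j,e_j)$. Its answer is $e_q$.

**Asymptotics.** The number of hops $q\ge2$ and the number of storage layers $L\ge q$ are fixed. We let $E,R\to\infty$ with $R\le E^{O(1)}$, and $R$ may grow arbitrarily slowly. Write $h=\log_2E$. One copy of the graph takes $\log_2 (E!)^R=(1-o(1))Th$ bits.

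## 3. Stepwise Models

We now make "hop by hop" precise. A *window* $(s,t]$ is the set of storage layers $s+1,\dots,t$.

**Stepwise models.** A stepwise model has the following parts.

- *Weights* $\theta_\ell\in\{0,1\}^{s_\ell}$ for $\ell\in[L]$, and a shared *index* $\theta_0$ of $o(Th)$ bits. These are arbitrary functions of $\mathcal G$.
- For each hop $j$, a *note* $\nu_j$ of $o(Rh)$ bits. This is an arbitrary function of $\mathcal G$ and of the query with $r_j$ deleted.
- For each hop $j$, an arbitrary *decoder* $D_j$ that does not depend on $\mathcal G$.

The model *resolves* $Q$ if there are cut points $0=t_0<t_1<\dots<t_q=L$ with

$$D_j\big(t_{j-1},\,t_j,\,\theta_{(t_{j-1},t_j]},\,\theta_0,\,Q,\,\nu_j\big)=e_j\qquad\text{for all }j\in[q].$$

The cut points may depend on the graph and the query. The note can hold $e_0,\dots,e_{j-1}$. In a narrow causal transformer it can hold all activations at the tokens before $r_j$. Its size limit only stops it from listing a constant fraction of the triples that leave $e_{j-1}$.

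A model is *accurate* if it resolves a uniformly random query on a uniformly random graph with probability $1-o(1)$. Its *redundancy* is $\limsup\sum_\ell s_\ell/(Th)$. Let $\rho(q,L)$ be the infimum of the redundancy over accurate stepwise models.

**Verbatim models.** A verbatim model stores a set $S_\ell$ of triples in layer $\ell$. It resolves $Q$ if $f_1,\dots,f_q$ can be found in strictly increasing layers. The first $q-1$ of these layers serve as its interior cut points. Its redundancy is $\limsup\max_{\mathcal G}\sum_\ell|S_\ell|/T$. Let $\rho_{\rm verb}(q,L)$ be the infimum over accurate verbatim models.

## 4. Bounds on Redundancy for Knowledge Graph Learning

We state the results here and prove them in Appendix B. The first measures what staggering achieves alone.

**Theorem 4.1.** *For all $L\ge q\ge2$,*

$$\rho_{\rm verb}(q,L)=\frac{q+1}2+\frac12\min\sum_{j=1}^{q-1}\frac1{K_j},$$

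*where the minimum is over positive integers with $K_1+\dots+K_{q-1}=L-1$.*

At $L=q$ the formula gives $q$. One copy per hop is thus optimal at the minimum depth, and wasteful at every greater depth. The construction orders the entities and sweeps through them alternately upwards and downwards. Each sweep stores the half of the triples that point in its direction, and each hop uses two consecutive sweeps.

Storing $O(T)$ paths of two or more hops does not help, since a random query contains one with probability $O(q/R)$. The lower bound therefore also applies to the shortcut solutions considered by Eyuboglu et al. (2024), which store products of relations.

Next we allow arbitrary encodings, starting with two hops.

**Theorem 4.2.** *For all $L\ge2$,*

$$\rho(2,L)=1+\lambda_L,\qquad\text{where }\ \lambda_L=\frac1{4\cos^2\frac{\pi}{L+1}}.$$

To see why $\lambda_L$ tends to a quarter, cut the network where half of the intermediate entities have been resolved. A quarter of the triples lead from a late entity to an early one. As first hops they must be readable before the cut, and as second hops they must be readable after it. They are therefore paid for twice. With coding, the worst single cut is the only overhead.

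**Theorem 4.3.** *Let $\rho^*(q)=\frac{q+1}2$ for odd $q$, and $\rho^*(q)=\frac q2+\frac14$ for even $q$. For all $L\ge q\ge2$,*

$$\rho^*(q)\ \le\ \rho(q,L)\ \le\ \rho^*(q)+\frac{q-\rho^*(q)}{K},\qquad K=\Big\lfloor\frac{L-1}{q-1}\Big\rfloor .$$

*In particular, $\lim_{L\to\infty}\rho(q,L)=\rho^*(q)$.*

Additional hops cost $\frac14$ and $\frac34$ of a copy in alternation. The construction uses $q+1$ consecutive groups of linear combinations, of sizes $\frac14,\frac34,\frac14,\dots$. Any two adjacent groups determine the graph. The main difficulty is to order each group so that it serves the hops on both sides.

Finally, the upper bounds need none of the freedom that Section 3 gives to decoders.

**Theorem 4.4.** *Each upper bound above is attained, to within any fixed $\varepsilon>0$, by a causal standard model. For large $E$, this model answers every query on every matching graph. Its depth is independent of $E$ and $R$, and its dimension is $\mathrm{polylog}(E)$. Its graph-dependent parameters are single bits in the matrices $W^{\rm out}$ of $L$ layers. It has $o(T)$ other nonzero parameters, of $O(\log T)$ bits each.*

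## 5. A Worked Example

Take $q=2$ and $L=3$. Split the entities into an early half, class 1, and a late half, class 2. Let $X_{ab}$ list the tails of the triples from class $a$ to class $b$, so that each list is about a quarter of the graph. Store them as follows.

| Layer 1 | Layer 2 | Layer 3 |
|---|---|---|
| $X_{11},\ X_{21}$ | $X_{12},\ X_{11}\oplus X_{22}$ | $X_{21},\ X_{22}$ |

If $e_1$ is early, layer 1 supplies it, and layers 2 and 3 together supply any triple that leaves it. If $e_1$ is late, layers 1 and 2 together supply it, and layer 3 supplies any triple that leaves it. The total is $\frac32$ copies. The optimal two-hop redundancies at other depths are:

| $L$ | 2 | 3 | 4 | 5 | 12 | $\infty$ |
|---|---|---|---|---|---|---|
| Verbatim | 2 | 1.750 | 1.667 | 1.625 | 1.545 | 1.5 |
| Coded | 2 | 1.500 | 1.382 | 1.333 | 1.265 | 1.25 |

## 6. Conclusion

Hop-by-hop reasoning without looping costs about half a copy of the graph per hop, and the second hop costs only a quarter. Our results count stored bits and concern what models can represent. We do not claim that training finds these codes. The lower bounds apply to stepwise models, so they do not prove the conjecture of Eyuboglu et al. (2024) for all standard models. We also leave open the exact value of $\rho(q,L)$ for $L>q\ge3$.

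## A. Extended Related Work

**Storage for multi-hop queries.** The task and the $q$-copy construction are due to Eyuboglu et al. (2024). Their $\Omega(qT)$ bound treats layers that store whole products of relations, assumes a cost per product, and leaves the constant unspecified. Ravfogel et al. (2026) give a construction with a full lookup table for each hop, and another that places an entity's whole $q$-hop tree in its embedding. Their counting lower bound is unconditional but does not exceed one copy of the graph. Liu et al. (2023) load a whole transition function into each token and compose the functions in parallel. That method uses dimension of order $E$ and is not stepwise.

**Layer order in trained models.** Wang et al. (2024) and Biran et al. (2024) connect two-hop failures to the depth at which facts are available. He et al. (2026) find that first and second hops favor edits at different depths. The two-copy hypothesis of Johnston et al. (2025) is the closest quantitative claim to ours. Theorem 4.2 shows that the architecture does not force it.

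**Temporal graphs and coding.** A verbatim model is a temporal labeling in the sense of Mertzios et al. (2019), who minimize the labels needed to preserve simple paths or reachability. Following a topological order to label an acyclic graph once is an idea from that literature. Using one XOR for two decoders with different side information is the basic device of network coding (Ahlswede et al., 2000). We satisfy several rank conditions at once by the polynomial method of Koetter & Médard (2003). The constant $\lambda_L$ is classical in the theory of chain sequences (Wall, 1948).

## B. Theoretical Analysis

### B.1. Summary of results

Appendix B.2 introduces constant-size linear codes, called templates, and compiles them into transformers. Appendix B.3 builds a template for each upper bound, which also proves Theorem 4.4. Appendix B.4 proves the lower bounds.

### B.2. Primitives

**Definition B.1 (Template).** A template consists of:

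- a finite set $C$ of *classes*, with labels $\tau_0,\dots,\tau_q:C\to\{0,\dots,L\}$ such that $\tau_0\equiv0$, $\tau_q\equiv L$, and $\tau_{j-1}(a)<\tau_j(b)$ for all $a,b,j$;
- a set of *seats* $\Omega=C\times C\times[w]$, identified with the unit vectors of $V=\mathbb F^\Omega$, where $\mathbb F$ is a finite field of characteristic 2;
- lists $Y_1,\dots,Y_L$ of vectors in $V$.

For every seat $(a,b,z)$ and every $j\in[q]$, we require

$$(a,b,z)\in\operatorname{span}\big(Y_\ell:\ \tau_{j-1}(a)<\ell\le\tau_j(b)\big).\tag{1}$$

The *rate* of the template is $\sum_\ell|Y_\ell|/|\Omega|$.

**Proposition B.2.** *A template of rate $\varrho$ yields an accurate stepwise model of redundancy $\varrho$, implemented by a standard model with the properties in Theorem 4.4. If the lists contain only unit vectors, it also yields an accurate verbatim model of redundancy at most $\varrho$.*

*Proof.* There are four steps.

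1. **Seating.** Number the entities from 0, and let $B$ be a power of two between $\log^3T$ and $2\log^3T$. Divide the slots into $R\lceil E/B\rceil$ blocks. A block consists of the slots with a given relation whose heads agree outside their last $\log_2B$ bits.

   Give each entity an independent uniform class. In a fixed block, count the triples from class $a$ to class $b$ that are not self-loops. This count has mean at most $B/|C|^2$. It depends on at most $2B$ entities, each of which changes it by at most 2. By McDiarmid's inequality, it exceeds its mean by $B^{3/4}$ with probability at most $e^{-\sqrt B/4}=o(1/T)$. Fix an assignment for which this happens in no block and for no pair $(a,b)$.

   Give each block $m=\lceil B/|\Omega|+B^{3/4}\rceil$ copies of $\Omega$. Every triple from class $a$ to class $b$, other than a self-loop, can then take its own seat $(a,b,z)$ in one of the copies.

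2. **Records.** Let $|\mathbb F|=2^k$, and write tails as vectors in $\mathbb F^{\lceil h/k\rceil}$. Empty seats hold zero. The *record* of a block in layer $\ell$ has two parts. The header gives, for each slot, the classes of its head and tail, and either its copy and seat or a self-loop flag. The payload gives $\sum_{f\in\Omega}y_f\cdot\mathrm{tail}(f)$ for each copy and each $y\in Y_\ell$. Since $\log B=o(h)$, the total number of bits is

$$R\lceil E/B\rceil\Big(O(B\log B)+m\,(h+O(1))\sum_\ell|Y_\ell|\Big)=(\varrho+o(1))Th .$$

3. **Decoding.** Fix coefficients witnessing (1). The decoder keeps the hop number $j$, the entity $e_{j-1}$, and an accumulator that starts at zero. At layer $\ell$ it reads the record of the block containing $(e_{j-1},r_j)$. It finds the seat in the header and adds that layer's terms of (1) to the accumulator. Let $b$ be the class of the tail. When $\ell=\tau_j(b)$, the accumulator equals $e_j$; for a self-loop the decoder keeps $e_{j-1}$ instead. It then clears the accumulator and starts the next hop at layer $\ell+1$. This resolves every query, with $\nu_j=e_{j-1}$.

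4. **Implementation.** Set $W^{\rm gate}=0$ and $b^2=1$, so that each MLP is a ReLU network. Represent bits as 0 and 1, and write every result to fresh coordinates.

   The first $q$ layers copy the earlier tokens' codes to the last token. A positional bias of $\lceil\ln 3q\rceil$ puts attention weight at least $\frac34$ on the desired token. The map $x\mapsto2\,\mathrm{ReLU}(x-\frac14)-2\,\mathrm{ReLU}(x-\frac34)$ then recovers each bit exactly. All later attention outputs are zero.

   A storage layer has one hidden unit per block. The unit computes $\mathrm{ReLU}(1-\Delta)$, where $\Delta$ is the Hamming distance between its block's address and the requested address. This distance is affine in the requested bits. The unit's row of $W^{\rm out}$ is the record. The remaining weights of these units have $O(T\log T/B)=o(T)$ nonzero entries.

   Between storage layers, step 3 selects entries from strings of polylogarithmic length and applies fixed $\mathbb F_2$-linear maps. This is a constant-depth circuit of polylogarithmic size, with NOT gates and unbounded fan-in AND, OR and parity gates. Each gate is a function of the integer sum of its inputs, so one ReLU layer computes it by piecewise linear interpolation. This gives the stated depth and dimension.

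If the lists contain only unit vectors, let $S_\ell$ be the set of triples whose seats occur in $Y_\ell$. By (1), every query without a self-loop is resolved. A random query on a random graph meets a self-loop with probability at most $q/E$. □

The next primitive arranges a space so that prefixes reveal one chain of subspaces and suffixes reveal another.

**Lemma B.3 (Two-sided listing).** *Let $F_1\subseteq\dots\subseteq F_K$ and $F'_1\supseteq\dots\supseteq F'_K$ be subspaces of a finite-dimensional space $U$. There are lists $Z_0,\dots,Z_K$ of vectors in $U$ such that, for all $i\in[K]$,*

$$F_i\subseteq\operatorname{span}(Z_0,\dots,Z_{i-1}),\qquad F'_i\subseteq\operatorname{span}(Z_i,\dots,Z_K),$$

*and $\sum_i|Z_i|\le\dim U+\max_i\dim(F_i\cap F'_i)$.*

*Proof.* For any two chains of subspaces, there is a basis such that every member of either chain is spanned by a subset of it (Abramenko & Brown, 2008, §4.3). Fix such a basis. For a basis vector $v$, let $b(v)$ be the first $i$ with $v\in F_i$, or $K+1$ if there is none. Let $a(v)$ be the last $i$ with $v\in F'_i$, or 0 if there is none. It suffices that $v$ be spanned by the lists with index below $b(v)$, and also by those with index at least $a(v)$.

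If $a(v)<b(v)$, put $v$ in $Z_{a(v)}$. To each remaining vector attach the interval $[b(v),a(v)]$. At most $\dim(F_i\cap F'_i)$ of these intervals contain $i$. Processing them greedily by left endpoint therefore partitions them into at most $\max_i\dim(F_i\cap F'_i)$ sequences of disjoint intervals.

Consider one sequence $v_1,\dots,v_p$, with $a(v_k)<b(v_{k+1})$. Put $v_1$ in $Z_0$, put $v_{k+1}-v_k$ in $Z_{a(v_k)}$ for $k<p$, and put $v_p$ in $Z_K$. Telescoping from the left gives $v_k$ from lists with index below $b(v_k)$. Telescoping from the right gives it from lists with index at least $a(v_k)$. Each sequence uses one more entry than its length. □

**Lemma B.4.** *Let $K=L-1$. Over all $0=x_0\le x_1\le\dots\le x_K=1$, the minimum of $\max_i x_i(1-x_{i-1})$ is $\lambda_L$.*

*Proof.* Put $\phi=\pi/(K+2)$ and

$$x_i^*=\frac{\sin i\phi}{2\cos\phi\,\sin(i+1)\phi}.$$

Then $x^*_0=0$ and $x^*_K=1$. The identity $2\cos\phi\sin i\phi=\sin(i-1)\phi+\sin(i+1)\phi$ gives

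$$1-x^*_{i-1}=\frac{\sin(i+1)\phi}{2\cos\phi\,\sin i\phi}>0\qquad(i\in[K]).$$

Hence $x^*_i=\lambda_L/(1-x^*_{i-1})$. By induction the sequence is increasing, and it attains $\lambda_L$. If another sequence had every product below $\lambda_L$, induction would give $x_i<x_i^*$ for all $i\ge1$. This contradicts $x_K=1$. □

### B.3. Upper Bounds for Path Queries

**Proof of the upper bound in Theorem 4.1.** Fix $K_1,\dots,K_{q-1}$ with sum $L-1$. Let $C=[\prod_jK_j]$ and $w=1$. For each $j\in[q-1]$, divide $C$ into $K_j$ equal intervals. Number them $1,\dots,K_j$ in increasing order if $j$ is odd, and in decreasing order if $j$ is even. Let $\tau_j(a)$ be $K_1+\dots+K_{j-1}$ plus the number of the interval containing $a$.

Call $j\in[q-1]$ an *ascent* of the seat $(a,b)$ if $\tau_j(a)<\tau_j(b)$. Odd ascents require $a<b$ and even ascents require $a>b$, so no two ascents are consecutive. For each $j\in[q]$, put the seat in $Y_{\tau_j(b)}$ unless $j-1$ is an ascent. If $j-1$ is an ascent, then $j-2$ is not, so the seat already lies in $Y_{\tau_{j-1}(b)}$. That layer belongs to the window of hop $j$. Thus (1) holds.

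The index $j$ is an ascent for a fraction $\frac12(1-1/K_j)$ of the seats. The rate is therefore

$$q-\sum_{j=1}^{q-1}\frac12\Big(1-\frac1{K_j}\Big)=\frac{q+1}2+\frac12\sum_{j=1}^{q-1}\frac1{K_j}.\qquad\square$$

**Proof of the upper bound in Theorem 4.2.** Let $K=L-1$ and $w=1$. Choose $C$ and $\tau_1:C\to[K]$, and let $x_i$ be the fraction of classes with label at most $i$. Let $F_i$ be spanned by the seats $(a,b)$ with $\tau_1(b)\le i$, and $F'_i$ by those with $\tau_1(a)\ge i$. Then $\dim(F_i\cap F_i')=x_i(1-x_{i-1})|\Omega|$.

Apply Lemma B.3 with $U=V$, and set $Y_{i+1}=Z_i$. This is a template of rate at most $1+\max_ix_i(1-x_{i-1})$. Now let the $x_i$ be rational approximations to the optimum in Lemma B.4. □

**Proof of the upper bound in Theorem 4.3.** Let $C=[K]^{q-1}$, $w=4K$ and $n=|\Omega|$. For $j\in[q-1]$, set $\tau_j(a)=(j-1)K+a_j$. For $0\le j\le q$, let $y_j=\frac14$ if $j$ is even and $y_j=\frac34$ if $j$ is odd. Then

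$$y_{j-1}+y_j=1,\qquad\sum_{j=0}^qy_j=\rho^*(q),\qquad\sum_{j=1}^{q-1}y_j=q-\rho^*(q).$$

1. **Subspaces.** For $0\le j\le q$, partition the seats $(a,b,z)$ into *$j$-cells* by the value of $(a_{j-1},b_{j+1})$. A coordinate whose index lies outside $[q-1]$ is ignored. For each $j$-cell of size $p$, we will choose $y_jp$ vectors supported on that cell. Call these the *$j$-vectors*, and let $U_j$ be their span over all $j$-cells.

   For $j\in[q-1]$ and $i\in[K]$, define

$$M_{ji}=U_{j-1}+\operatorname{span}\{\text{seats with }b_j\le i\},\qquad N_{ji}=U_{j+1}+\operatorname{span}\{\text{seats with }a_j\ge i\}.$$

   We want the following conditions to hold.

   - $(\mathrm A_j)$, for $j\in[q]$: $U_{j-1}+U_j=V$.
   - $(\mathrm B_{ji})$, for $j\in[q-1]$ and $i\in[K]$: the map $U_j\times M_{ji}\times N_{ji}\to V\times V$ given by $(u,v,v')\mapsto(u+v,u+v')$ is onto.

2. **Each condition can be met separately.** Call $\{(a,b)\}\times[4K]$ a *stack*. Every cell is a union of stacks. For $(\mathrm A_j)$, take a fraction $y_{j-1}$ of each stack as $(j-1)$-vectors, and the rest as $j$-vectors.

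   For $(\mathrm B_{ji})$, fix all coordinates of $a$ and $b$ except $a_j$ and $b_j$. What remains is a $K\times K$ grid of stacks, with rows indexed by $a_j$ and columns by $b_j$. The grid lies in one $j$-cell, each column lies in one $(j-1)$-cell, and each row lies in one $(j+1)$-cell. In every grid we may therefore select:

   - $4K^2y_{j-1}\ge K^2$ seats of each column as $(j-1)$-vectors;
   - $4K^2y_{j+1}\ge K^2$ seats of each row as $(j+1)$-vectors;
   - $4K^3y_j$ seats of the grid as $j$-vectors.

   In each stack with $a_j<i<b_j$, select $4(K-i)$ seats for its column and the other $4i$ for its row. This uses at most $4i(K-i)\le K^2$ selections in any row or column. Complete the row and column selections with further distinct seats. Every seat now lies in $M_{ji}$ or in $N_{ji}$.

   In a grid, $4K^2y_j(K-i)$ seats lie outside $M_{ji}$, and $4K^2y_j(i-1)$ lie outside $N_{ji}$. Together these are fewer than $4K^3y_j$, so we can include them all among the $j$-vectors. Every seat $f$ then belongs to at least two of $U_j$, $M_{ji}$ and $N_{ji}$. Hence both $(f,0)$ and $(0,f)$ are in the image of the map.

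3. **All conditions can be met together.** Treat the entries of the chosen vectors as variables. Each condition says that a matrix, with entries polynomial in these variables, has full row rank. By step 2, some maximal minor of that matrix is a nonzero polynomial over $\mathbb F_2$. The product of these finitely many minors is nonzero. It therefore has a nonzero value over a sufficiently large finite field $\mathbb F$ of characteristic 2. Fix such a choice. It depends only on $q$ and $K$.

4. **The overlaps are small.** Each $(j-1)$-vector is supported on a single value of $b_j$, and each $(j+1)$-vector on a single value of $a_j$. Counting generators gives

$$\dim M_{ji}\le n-\frac{K-i}Ky_jn,\qquad\dim N_{ji}\le n-\frac{i-1}Ky_jn.$$

   The kernel of the map in $(\mathrm B_{ji})$ is isomorphic to $U_j\cap M_{ji}\cap N_{ji}$. Since the map is onto,

$$\dim(U_j\cap M_{ji}\cap N_{ji})=\dim U_j+\dim M_{ji}+\dim N_{ji}-2n\le\frac{y_jn}K.\tag{2}$$

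5. **Placement.** Put a basis of $U_0$ in layer 1 and a basis of $U_q$ in layer $L$. For each $j\in[q-1]$, apply Lemma B.3 to $U_j$ with $F_i=U_j\cap M_{ji}$ and $F'_i=U_j\cap N_{ji}$. Append the resulting list $Z_i$ to layer $(j-1)K+i+1$. By (2), the rate is at most

$$\sum_{j=0}^qy_j+\frac1K\sum_{j=1}^{q-1}y_j=\rho^*(q)+\frac{q-\rho^*(q)}K.$$

6. **Correctness.** Fix a seat $f=(a,b,z)$ and a hop $j$. By $(\mathrm A_j)$, we can write $f=\alpha+\beta$ with $\alpha\in U_{j-1}$ and $\beta\in U_j$.

   If $j<q$, then $\beta=f-\alpha$ lies in $U_j\cap M_{j,b_j}$, so the layers in $((j-1)K,\tau_j(b)]$ span it. If $j=q$, layer $L$ spans it.

   If $j>1$, then $\alpha=f-\beta$ lies in $U_{j-1}\cap N_{j-1,a_{j-1}}$, so the layers in $(\tau_{j-1}(a),(j-1)K+1]$ span it. If $j=1$, layer 1 spans it.

   Since $\tau_{j-1}(a)\le(j-1)K<\tau_j(b)$, all of these layers lie in the window in (1). □

### B.4. Lower Bounds for Path Queries

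Cut points may depend on the whole query. We first show that they can be replaced by labels on entities, at the cost of $o(T)$ triples. We then count what each window must contain.

**Typical graphs.** Fix an accurate model, stepwise or verbatim, and fix cut points for each query it resolves. Let $\mu(A)=|A|/E$. By Markov's inequality, there is $\eta=o(1)$ such that a $1-o(1)$ fraction of graphs have at most an $\eta$ fraction of their queries unresolved. Call such a graph *typical* if, in addition, all sets of entities $A,A'$ satisfy

$$\Big|\#\{\text{triples from }A\text{ to }A'\}-\mu(A)\mu(A')\,T\Big|\le T/\sqrt R.\tag{3}$$

In a random graph, this count is a sum of $R$ independent hypergeometric variables. The moment generating function of each is at most that of the corresponding binomial variable (Hoeffding, 1963, Theorem 4). So Hoeffding's bound applies, and (3) fails for a given pair with probability at most $2e^{-2E}$. There are $4^E$ pairs, so a $1-o(1)$ fraction of all graphs are typical. All error terms below are uniform over typical graphs.

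**Popular windows.** Fix a typical graph and any positive $\delta=o(1)$. Let $Q$ be uniform. Since relations are permutations, each $e_j$ is a uniform entity and each $f_j$ is a uniform triple. Call $(s,t]$ *popular* for $(f,j)$ if

$$\Pr\big[Q\text{ is resolved and }(t_{j-1},t_j)=(s,t)\ \big|\ f_j=f\big]\ge\delta .$$

**Lemma B.5 (Schedule).** *There are integers $0=c_0<c_1<\dots<c_q=L$, and labels $\tau_j$ on the entities, with the following properties.*

1. *We have $\tau_0\equiv0$, $\tau_q\equiv L$, and $\tau_j(v)\in(c_{j-1},c_j]$ for all $v$ and all $j\in[q]$.*
2. *All but $o(T)$ triples $f=(u,r,v)$ are good, meaning that for every $j\in[q]$ the window $I_j(f)=(\tau_{j-1}(u),\tau_j(v)]$ contains a window that is popular for $(f,j)$.*

*Proof.* Let $\eta'=\eta+qL^2\delta$ and $\gamma=(\eta')^{1/(q+1)}=o(1)$. With probability at least $1-\eta'$, the query is resolved and uses only popular windows.

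Let $\mathrm{next}_j(f,x)$ be the least $t$ such that some window $(s,t]$ with $s\ge x$ is popular for $(f,j)$, or $\infty$ if there is none. This is nondecreasing in $x$. Define arrival times by $A_0=0$ and $A_j=\mathrm{next}_j(f_j,A_{j-1})$. On the event above, induction gives $A_j\le t_j$. Hence $\Pr[A_j=\infty]\le\eta'$.

Provisionally, let $\tau_j(v)$ be the largest $x\in\{0,\dots,L,\infty\}$ such that

$$\Pr[A_j\ge x\mid e_j=v]\ge\gamma^j .$$

Then $\tau_0\equiv0$, and $\tau_q$ takes only the values $L$ and $\infty$. For each $j$, at most a fraction $\eta'/\gamma^j\le\gamma$ of the entities have $\tau_j=\infty$.

Call $f=(u,r,v)$ *late at $j$* if $\mathrm{next}_j(f,\tau_{j-1}(u))>\tau_j(v)$. The relation $r_j$ is independent of $(A_{j-1},e_{j-1})$. So for a late triple,

$$\Pr[A_j>\tau_j(v)\mid f_j=f]\ \ge\ \Pr[A_{j-1}\ge\tau_{j-1}(u)\mid e_{j-1}=u]\ \ge\ \gamma^{j-1}.$$

If at least a $\gamma$ fraction of the triples entering $v$ were late at $j$, we would get $\Pr[A_j>\tau_j(v)\mid e_j=v]\ge\gamma^j$. This contradicts the maximality of $\tau_j(v)$. Discard the late triples and those whose tail has an infinite label. At most $2q\gamma T$ triples are discarded, and the rest are good.

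It remains to separate the ranges of the labels. Put $\epsilon=2(2q\gamma+R^{-1/2})^{1/2}=o(1)$. Call a finite value *common* for $j$ if $\tau_j$ takes it on at least $\epsilon E$ entities. Common values exist for large $E$. Let $c_j$ be the largest, so that $c_0=0$ and $c_q=L$.

Suppose $x$ is common for $j\ge1$. By (3), more than $2q\gamma T$ triples lead from $\{\tau_{j-1}=c_{j-1}\}$ to $\{\tau_j=x\}$. One of them is good, so its window is nonempty and $c_{j-1}<x$. Finally, only $o(E)$ entities have a label that is not common. Discard the $o(T)$ triples that touch them, and reset their labels to $c_0,\dots,c_q$. □

Set $c_{-1}=0$ and $W_j=(c_{j-2},c_j]$. Then $I_j(f)\subseteq W_j$ for every $f$, and $W_j$ is disjoint from $W_{j'}$ whenever $|j-j'|\ge2$.

**Proof of the lower bound in Theorem 4.1.** A good triple $f=(u,r,v)$ has a stored copy in each $I_j(f)$. Only consecutive windows can share a copy, and $I_j(f)$ meets $I_{j+1}(f)$ only if $\tau_j(u)<\tau_j(v)$. The number of copies of $f$ is therefore at least

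$$q-\#\{j\in[q-1]:\tau_j(u)<\tau_j(v)\}.$$

The label $\tau_j$ takes at most $K_j=c_j-c_{j-1}$ values. Let $p_x$ be their frequencies. By (3) and Cauchy–Schwarz, the fraction of triples with $\tau_j(u)<\tau_j(v)$ is

$$\tfrac12\Big(1-\sum_xp_x^2\Big)+o(1)\le\tfrac12\big(1-1/K_j\big)+o(1).$$

Summing over good triples gives at least $\big(\frac{q+1}2+\frac12\sum_{j<q}1/K_j-o(1)\big)T$ stored copies. Since $\sum_{j<q}K_j=c_{q-1}\le L-1$, the bound follows. □

For stepwise models, we must also remove the decoders' dependence on queries and notes.

**Lemma B.6 (Side information).** *For a suitable $\delta=o(1)$, every typical graph has a string $\Sigma$ of $o(Th)$ bits with the following properties. It specifies the $c_j$, the labels of all entities, the labels of the tail of every slot, and a set $\Gamma$ of $(1-o(1))T$ slots. For every $j$, the tail of each triple $f$ with slot in $\Gamma$ is determined by its slot, $\Sigma$ and $\theta_{I_j(f)}$.*

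*Proof.* Let $J\to\infty$ slowly, and take $\delta=J^{-1/2}$. Draw $J$ independent uniform words in $[R]^q$. Given a triple $f=(u,r,v)$, a hop $j$ and one of the words, form a query as follows. Replace the $j$th letter of the word by $r$, and start from the unique entity that the first $j-1$ letters send to $u$. This query is uniform among those with $f_j=f$.

If $f$ is good, then with probability at least $1-(1-\delta)^J\ge1-e^{-\sqrt J}$, one of these $J$ queries is resolved with its $j$th window inside $I_j(f)$. Fix words for which all but $o(T)$ good triples have such a query for every $j$. Let $\Gamma$ be the set of their slots.

Besides the items in the statement, which take $O(T)$ bits, put the following in $\Sigma$:

- the index $\theta_0$ and the $J$ words;
- for each slot in $\Gamma$ and each hop, a successful word's number and the window it uses;
- for each entity $u$, each word and each hop $j$, the start entity and the note $\nu_j$.

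The last item is well defined because neither the start entity nor the note depends on $r$. The total length is

$$o(Th)+O(J\log R)+O(T\log J)+EJq\cdot\big(\lceil h\rceil+o(Rh)\big).$$

Since $E,R\to\infty$, this is $o(Th)$ if $J$ grows slowly enough. Together with $\theta_{I_j(f)}$, the string supplies every argument of $D_j$, whose output is the tail of $f$. □

**Proof of the lower bounds in Theorems 4.2 and 4.3.** Let $\mathcal G$ be uniform over typical graphs. Then $H(\mathcal G\mid\Sigma)\ge Th-o(Th)$. For a set of slots $S$ determined by $\Sigma$, let $X_S$ be the list of their tails. The other tails have conditional entropy at most $h(T-\mathbb E|S|)$, so

$$H(X_S\mid\Sigma)\ge h\,\mathbb E|S|-o(Th).\tag{4}$$

Condition on a value $\xi$ of $\Sigma$. This fixes all windows and the set $\Gamma$. Write $H_\xi$ for entropy under this conditioning, and $s(W)=\sum_{\ell\in W}s_\ell$. By Lemma B.6, $\theta_{W_j}$ determines $X_\Gamma$. Hence

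$$s(W_j)\ge H_\xi(X_\Gamma)\qquad\text{for every }j\in[q].\tag{5}$$

For odd $q$, sum (5) over the disjoint windows $W_1,W_3,\dots,W_q$ and average over $\xi$. By (4), this gives $\sum_\ell s_\ell\ge\big(\frac{q+1}2-o(1)\big)Th$.

For even $q$, we strengthen (5) on $W_2=(0,c_2]$. Let $x_i=\mu\{\tau_1\le i\}$, so that $x_0=0$ and $x_{L-1}=1$. By Lemma B.4, there is $i=i(\xi)$ with $x_i(1-x_{i-1})\ge\lambda_L$. Necessarily $i\le c_1$. Let $\Lambda\subseteq\Gamma$ consist of the slots whose head $u$ and tail $v$ satisfy

$$\tau_1(v)\le i\le\tau_1(u).$$

This set is determined by $\xi$, and (3) gives $|\Lambda|\ge(\lambda_L-o(1))T$.

Through the first hop, $\theta_{(0,i]}$ determines $X_\Lambda$. Through the second hop, $\theta_{(i,c_2]}$ also determines $X_\Lambda$. The mutual information of these two strings is thus at least $H_\xi(X_\Lambda)$. Jointly they determine $X_\Gamma$. Therefore

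$$s(W_2)\ \ge\ H_\xi(\theta_{(0,i]})+H_\xi(\theta_{(i,c_2]})\ \ge\ H_\xi(X_\Gamma)+H_\xi(X_\Lambda).$$

Add (5) for $W_4,W_6,\dots,W_q$, average over $\xi$, and apply (4):

$$\sum_\ell s_\ell\ \ge\ \Big(\frac q2+\lambda_L-o(1)\Big)Th .$$

For $q=2$, this is the lower bound in Theorem 4.2. Since $\lambda_L>\frac14$, it also gives the even case of Theorem 4.3. □
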